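# Construction of Minimal n–2k–n Encoders for Sparse Patterns, and the Cost of Dead Hidden Units

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Two sigmoidal hidden units are known to solve the encoding problem of any size n. That result covers patterns with one active input and nets without faults. We remove both restrictions, keeping the same three-layer net with logistic units and unrestricted real weights. To reproduce all binary patterns with at most k < n active inputs, exactly min(2k, n−1) hidden units are needed. If the net must also survive the death of any f hidden units, the minimum is exactly 2f+2 for k = 1 and n ≥ 3, and exactly 4f+4 for k = 2 and n sufficiently large in terms of f. For fixed k ≥ 3 and f ≥ 1, no bounded number suffices: the minimum lies between (1−o(1)) ln ln n / ln ln ln n and O(ln ln n). Hence the hidden layer can have a size independent of n if and only if f = 0 or k ≤ 2.

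## I Introduction

In the encoding problem [1], an n–m–n net has to copy binary patterns from n inputs to n outputs through m hidden units. In the classical version each pattern has one active input. Kruglyak [2] and Phatak, Choi and Koren [3] showed that m = 2 is enough for every n, and [3] shows that it is necessary for n ≥ 3.

Two questions follow. How many hidden units are needed when up to k inputs are active together? How many are needed when some hidden units may die?

The closest work on the first question treats the decoder alone and lets the code of each pattern be chosen freely. Grivas, Vergari and Lopez [4] show that 2k+1 features then suffice. Wang et al. [5] obtain the exact dimension min(2k, n−1) in a closely related retrieval model. Both results are forms of the neighborliness of cyclic polytopes [6], and neither gives a layer that computes the codes from the patterns. For codes computed by averaging, [5] uses O(k² log n) dimensions, and it leaves neural encoders untreated. Linear encoders are also studied in [7].

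On the second question, Phatak and Koren [8] obtain fault tolerance by replicating hidden units. Tchernev, Mulvaney and Phatak [9] study fault tolerance of the classical encoder. The text of [9] was not available to us, so we make no quantitative comparison with it.

Let M(n,k,f) be the least number of logistic hidden units that handle up to k active inputs and up to f dead hidden units, with no bound on the weights. We prove the following.

| Case | M(n,k,f) |
|---|---|
| f = 0, 1 ≤ k < n | min(2k, n−1) |
| k = 1, n ≥ 3 | 2f+2 |
| k = 2, n ≥ n₀(f) | 4f+4 |
| fixed k ≥ 3 and f ≥ 1 | between (1−o(1)) ln ln n / ln ln ln n and O(ln ln n) |

The result of [3] is the case k = 1, f = 0. The first row says that computing the codes with a single sigmoidal layer costs no more units than choosing them freely. Section II fixes the model and Section III contains the proofs. Sections IV and V give a discussion and the conclusion.

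## II Topology

The net has three layers, with links only between consecutive layers. A pattern is identified with its set X ⊆ {1,…,n} of active inputs. With σ(u) = 1/(1+e^{−u}), hidden unit l has output

$$h_l(X)=\sigma(u_l(X)),\qquad u_l(X)=\sum_{i\in X}v_l(i)-b_l,\qquad l=1,\dots,m. \tag{1}$$

The resultant input to output unit j is

$$z_j(X)=\sum_{l=0}^{m}w_{jl}\,h_l(X),\qquad h_0=1. \tag{2}$$

We call the summands in (2) *terms*. Term 0 is the bias term and the others are *hidden* terms. Unit j is *on* if σ(z_j) ≥ 1/2, that is, if z_j ≥ 0, and *off* otherwise. The net *reproduces* X if exactly the output units in X are on.

A hidden unit that is *dead*, or *killed*, has output 0. Biases do not fail. Then M(n,k,f) is the least m for which some net reproduces every X with |X| ≤ k, whichever set of at most f hidden units is killed. The weights do not depend on which units are killed.

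## III Results

We begin with nets that have no faults.

**Theorem 1 :** *For 1 ≤ k < n, M(n,k,0) = min(2k, n−1).*

**Proof :** Far in its lower tail, a sigmoid turns sums into products. To use this, let g_l(i) > 0 for l = 0,…,m, and put G_l(X) = ∏_{i∈X} g_l(i). Suppose that real numbers c_{jl} satisfy, for all |X| ≤ k,

$$\sum_{l=0}^m c_{jl}G_l(X)>0\ \text{ if } j\in X,\qquad \sum_{l=0}^m c_{jl}G_l(X)<0\ \text{ if } j\notin X. \tag{3}$$

Take v_l(i) = ln(g_l(i)/g_0(i)), b_l = b and w_{jl} = e^b c_{jl} for l ≥ 1, and w_{j0} = c_{j0}. As b → ∞, e^b h_l(X) tends to G_l(X)/G_0(X). So z_j(X) tends to the sum in (3) divided by G_0(X). There are finitely many patterns, so for large b the net reproduces all of them. Thus m+1 products satisfying (3) give a net with m hidden units.

*2k units suffice.* Let q_X(t) = ∏_{i∈X}(t−i)², the classical polynomial for the cyclic polytope [5, 6]. Its coefficients are not products over X, but its values are. We therefore represent it by its values, as in Ben-Or's interpolation formula for symmetric polynomials (see [10]).

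Put g_l(i) = (l+i)² for l = 0,…,2k, so that G_l(X) = q_X(−l). Let L_0,…,L_{2k} be the Lagrange polynomials for the nodes 0,−1,…,−2k. Since q_X has degree at most 2k,

$$\frac{G_0(X)}{2n^{2k}}-\sum_{l=0}^{2k}L_l(j)\,G_l(X)=\frac{G_0(X)}{2n^{2k}}-q_X(j). \tag{4}$$

The fraction lies in (0, 1/2]. Also q_X(j) = 0 for j ∈ X, and q_X(j) ≥ 1 otherwise. Hence (3) holds.

*n−1 units suffice.* Use n products G_1,…,G_n, with g_l(l) = 1/(4n) and g_l(i) = 1 for i ≠ l. Since |X| < n, their sum lies in [1,n]. So (∑_l G_l)/(2n) − G_j is positive for j ∈ X and negative otherwise.

*Fewer units do not suffice.* This is the standard Radon argument (compare [5]). Let m < min(2k, n−1). Any m+2 outputs satisfy a nontrivial identity ∑ λ_j z_j = 0, because their weight vectors lie in ℝ^{m+1}. Since m+2 ≤ 2k+1, we may choose the overall sign so that at most k of the λ_j are positive. If some λ_j is negative, the pattern {j : λ_j > 0} makes the sum negative. If none is negative, the empty pattern does. Either case is a contradiction.

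Q.E.D.

The construction has a geometrical meaning. The polynomials q of degree at most 2k with q(0) = 1 form a space of dimension 2k, and the scaled hidden outputs approximate coordinates in it. The conditions q(j) ≥ 0 define a polyhedron. The point q_X/q_X(0) lies on exactly the bounding hyperplanes indexed by X. Moving every hyperplane slightly inward leaves the point outside exactly those hyperplanes. This polyhedron takes the place of the polygon in [3].

Equation (4) depends on cancellation, which a dead unit destroys. To tolerate faults we instead let a single term decide each output, a device familiar from tropical geometry, and then replicate the units as in [8].

**Lemma 1 :** *Let E_0 = 0 and E_l(j,X) = c_l(j) + ∑_{i∈X} e_l(i) for l = 1,…,r, with all e_l(i) > 0. Give each index a sign s_l, with s_0 = −1. Suppose that, for all j and all |X| ≤ k, every index that maximizes E_l(j,X) has sign +1 if j ∈ X and sign −1 otherwise. Then M(n,k,f) ≤ (f+1)r.*

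**Proof :** By finiteness there is γ > 0 such that every score of the wrong sign is at least γ below the maximum score E. For each l ≥ 1 take f+1 hidden units with input weights λe_l(i), bias b, and output weights s_l e^{λc_l(j)+b}. Put w_{j0} = −1. Choose b so large that every hidden resultant input u is negative. Then e^u/2 ≤ σ(u) ≤ e^u, so each term of type l has magnitude between e^{λE_l}/2 and e^{λE_l}.

Now multiply any f hidden terms by factors in [0,1]. A term of the correct sign and of magnitude at least e^{λE}/2 remains intact. The terms of the wrong sign total at most ((f+1)r+1)e^{λ(E−γ)}. For large λ the output is correct.

Q.E.D.

**Theorem 2 :** *For k ∈ {1,2} and all n and f, M(n,k,f) ≤ 2k(f+1). For n ≥ 3, M(n,1,f) = 2f+2.*

**Proof :** Put V = ∑_{i∈X} 4^{−i}, U = ∑_{i∈X} 4^i and Λ = 3·4^n. Define

$$\begin{aligned}\Delta_1&=2V-4^{-j}, & \Delta_3&=\Lambda(|X|-2)+2\cdot4^{j}-U,\\ \Delta_2&=V-2\cdot4^{-j}, & \Delta_4&=\Lambda(|X|-2)+4^{j}-2U.\end{aligned} \tag{5}$$

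Let E_l = Δ_1 + … + Δ_l for l ≤ 2k, with s_l = +1 for odd l and s_l = −1 for even l. Each E_l has the form required by Lemma 1.

Suppose that X has one or two elements, the least being a and the greatest a′. Then 1 ≤ 4^a V ≤ 5/4 and 1 ≤ 4^{−a′}U ≤ 5/4. It follows that no Δ_l is zero, and that

- Δ_1 > 0 exactly when j ≥ a;
- Δ_2 > 0 exactly when j > a;
- Δ_3 > 0 exactly when |X| = 2 and j ≥ a′;
- Δ_4 > 0 exactly when |X| = 2 and j > a′.

For empty X all four are negative. In every case the positive Δ_l form an initial segment, and its length is the unique index that maximizes E_l. This length is odd exactly when j ∈ X. Lemma 1 gives the upper bound.

For the lower bound, suppose that m ≤ 2f+1, and write h_l(i) for h_l({i}). Among its m incoming weights, each output unit has at most f positive ones (type I) or else at most f negative ones (type II). Let D(i,j) = {l ≥ 1 : h_l(i) > h_l(j)}.

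Let j be of type I, and let i ≠ j. The value of z_j on {i} with D(i,j) killed is at least its value on {j} with the positively weighted units killed, as a term-by-term comparison shows. The latter value is nonnegative. Unit j must be off on {i}, so |D(i,j)| ≥ f+1.

Let j be of type II, and let i ≠ j. The value of z_j on {j} with D(j,i) killed is at most its value on {i} with the negatively weighted units killed. The latter value is negative. Unit j must be on for {j}, so |D(j,i)| ≥ f+1.

Among three outputs, two have the same type, say i and j. Then the disjoint sets D(i,j) and D(j,i) both have at least f+1 elements. This contradicts m ≤ 2f+1.

Q.E.D.

The construction for k = 2 is also optimal when n is large. The idea is to find five outputs that are alternately off and on, and to show that four of them each need f+1 hidden units of their own.

**Theorem 3 :** *For each f there is n₀(f) such that M(n,2,f) = 4f+4 for all n ≥ n₀(f).*

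**Proof :** Theorem 1 covers f = 0. Let f ≥ 1, and suppose that nets with m ≤ 4f+3 exist for arbitrarily large n.

*Step 1: five regular outputs.* Fix R > 1. By the pigeonhole principle, keep many outputs j on which the sign of each w_{jl}, 0 ≤ l ≤ m, is constant. Discard the indices l whose weight is zero. Color each pair of these outputs by recording, for all l and l′, whether |w_{jl}/w_{jl′}| increases and whether it changes by a factor greater than 1+1/R.

Apply Ramsey's theorem and thin out the resulting set. This gives outputs j_1 < … < j_5 along which each ratio is monotone and is either *flat* (it changes by a factor at most 1+1/R overall) or *steep* (it changes by a factor at least R at every step).

Present X = {j_2, j_4}, and put a_l(t) = |w_{j_t l}| h_l(X). At position t, call a term *right* if it has the sign required of z_{j_t}, and *wrong* otherwise. The required signs alternate, so terms of both signs exist. We use only the alternation and the following property:

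(∗) At each position, the right terms total at least as much as the wrong terms, even after up to f hidden units are killed.

Let R → ∞ along a subsequence on which all the discrete data are fixed and all ratios a_l(t)/a_{l′}(t) converge in [0,∞]. Write a ≲ b if a/b is bounded, and a ≪ b if a/b → 0. Flatness is an equivalence relation on the indices. In each class, the ratio of the positive total to the negative total has a limit that does not depend on t. Call the class *positive*, *balanced* or *negative* according as the limit is above, equal to or below 1.

Let ω_t be the largest wrong term at t. Let A_t consist of the indices l that are right at t, satisfy a_l(t) ≳ ω_t, and lie in a class that is balanced or has the right sign.

*Step 2: each A_t contains 0 or at least f+1 hidden units.* Otherwise kill all of A_t. In a class of the wrong sign, the wrong total exceeds the right total by a fixed fraction of the former. In every other class the surviving right terms are ≪ ω_t. This contradicts (∗).

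*Step 3: shared indices.* Suppose that l lies in two sets A_t and A_{t′}, and let C be its class. Let p be a position between t and t′ at which l is wrong.

If l′ ∉ C is right at p, then a_{l′}/a_l is bounded at t and t′. This ratio is steep, so a_{l′}(p) ≪ a_l(p). By (∗), the right total of C at p is therefore at least 1−o(1) times its wrong total, even after any one hidden unit is killed. Since l ∈ A_t, the class C does not have the sign that is right at p. So C is balanced, and each of its hidden right terms at p is negligible compared with its total.

Hence 0 ∈ C, the index 0 is right at p, and a_0(p) is asymptotic to the sum of all right terms at p. By (∗), all terms at p are ≲ a_0(p). In particular 0 ∈ A_p and l ≠ 0.

This shows that 0 is never shared. So p is unique, and every shared index belongs to the class of 0 and to exactly the sets A_{p−1} and A_{p+1}. If nothing is shared, Step 2 gives m ≥ 4f+4. We may therefore fix l, C and p as above.

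*Step 4: counting.* Divide the terms at each position by a_0(t), so that a_0 = 1. Reversing all signs if necessary, assume that term 0 is negative. All terms are ≲ 1 at p. At p±1 we have 1 ≤ ω_{p±1} ≲ a_l ≲ 1.

Put B_± = A_{p±1} \ C. If |B_±| < f, kill B_± and l. At p±1 the signed sum of C is then below a negative constant, and the other classes contribute at most o(1), as in Step 2. This contradicts (∗), so |B_±| ≥ f.

The two sets A_t with |t−p| ≥ 2 each contain at least f+1 hidden units. These two sets, B_+, B_− and {l} are disjoint. They account for at least 4f+3 hidden units, and hence for all of them. In particular |B_±| = f.

*Step 5: the contradiction.* The terms of B_+ are ≲ 1 at p, are ≳ 1 at p+1, and lie outside C. So they increase steeply. The terms of A_{p+2} and A_{p+3}, where these sets exist, are then ≫ 1 at their own positions, so they also increase steeply. Symmetrically, the terms of B_−, A_{p−2} and A_{p−3} decrease steeply.

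Thus C = {0,l}. The quantity δ(t) = a_l(t) − 1 is monotone in t, and it tends to 0 because C is balanced. Let I(t) and D(t) be the signed sums of the increasing and of the decreasing terms. Let I′(t) be I(t) with B_+ left out. We claim that, for large R,

$$I'(p+1)\le0,\qquad 0<I(p-1)<I(p). \tag{6}$$

This is clear if p = 4. Otherwise I′ = P − Q, where Q is the total of A_{p+2} and P is the total of A_{p+3} (zero if that set does not exist).

At p+2 we have Q ≫ 1, while all other negative terms are ≲ 1. Killing the largest term of Q gives P(p+2) ≤ (1−c)Q(p+2) for a constant c > 0. The ratio of a term of P to a term of Q is ≲ 1 at p+2 and ≳ 1 at p+3, so it is flat or increasing. Hence P(t) ≤ (1−c/2)Q(t) for all t ≤ p+2. This proves the first part of (6).

Killing B_+ at p+1 gives

$$\delta(p+1)+D(p+1)+I'(p+1)\ge0. \tag{7}$$

The first two summands tend to 0, so Q(p+1) → 0. The ratio of a term of Q to a term of B_+ therefore tends to 0 at p+1 and is ≳ 1 at p+2. So it increases steeply, and it tends to 0 at p−1 and p as well. At these two positions I is thus asymptotic to the total of B_+. This proves (6).

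The mirror image of (6) includes 0 < D(p+1) < D(p). Property (∗) at p gives δ(p) ≤ −I(p) − D(p). Inequality (7) holds also for p = 4, and with (6) it gives δ(p+1) ≥ −D(p+1) > δ(p). Symmetrically, δ(p−1) > δ(p). This contradicts the monotonicity of δ.

Q.E.D.

These results might suggest that 2k(f+1) units always suffice. However, the scores (5) locate only the least and the greatest active input. With a third active input between them, no bounded number of units tolerates even one fault.

**Theorem 4 :** *Let k ≥ 3, f ≥ 1 and n > k, and put m = M(n,k,f). Then*

$$m\le (f+1)\Big(1+\big\lceil k2^k\ln(2\lceil\log_2 n\rceil)\big\rceil\Big)\qquad\text{and}\qquad n\le(21m^3)^{2^m(m+1)!}. \tag{8}$$

*In particular, m ≥ (1−o(1)) ln ln n / ln ln ln n as n → ∞.*

**Proof of the upper bound :** We use the scrambling orders of Spencer [11], and recall their construction. Label the inputs by distinct binary strings of length ℓ = ⌈log₂ n⌉. A mask μ ∈ {0,1}^ℓ orders the inputs lexicographically by their labels added to μ modulo 2.

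An input j ∉ X comes after all of X if μ has prescribed bits in at most k places, namely the first places where j differs from the members of X. There are at most (2ℓ)^k nonempty prescriptions. A random mask meets each with probability at least 2^{−k}. By the union bound, some family of d = ⌈k2^k ln(2ℓ)⌉ masks meets them all.

Let π(i) ∈ {1,…,n} be the rank of i in one of these d orders, and let Λ = 2^{n+1}. In Lemma 1 use one score of sign +1 and d scores of sign −1:

$$E_+=1+\Lambda|X|,\qquad E_\pi=2^{\pi(j)}+\sum_{i\in X}\big(\Lambda-2^{\pi(i)}\big).$$

If j ∈ X, then E_+ exceeds E_0 and every E_π. If j ∉ X, an order that puts j after X has E_π ≥ 2 + Λ|X| > E_+. Lemma 1 gives the first inequality in (8).

**Proof of the lower bound :** We use only one fault, and only patterns with three active inputs. The plan is to show that a normalized output has bounded variation along certain monotone chains, and then to find a chain on which it oscillates too often.

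For u ∈ ℝ^m put u_0 = 0. Given an ordering τ = (τ_0,…,τ_m) of {0,…,m}, call the m numbers u_{τ_r} − u_{τ_{r−1}} the *τ-coordinates* of u. Write u ⪯ u′ if all τ-coordinates of u′ − u are nonnegative. Every vector u satisfies 0 ⪯ u for some τ.

Fix an output j. Its weights w_{j0},…,w_{jm} are not all zero, since it is sometimes off. Regard its terms as functions of the vector u of hidden resultant inputs. Let P and Q be the totals of the magnitudes of its positive and negative terms, and put F(u) = (P−Q)/(P+Q).

*Step 1: a gap between on and off.* If |X|, |X′| ≤ k, j ∈ X and j ∉ X′, then

$$F(u(X))-F(u(X'))\ge\frac1{2m}. \tag{9}$$

Suppose first that w_{j0} ≤ 0. Then every positive term is hidden. Killing the largest one on X gives P − Q ≥ P/m, so F(u(X)) ≥ 1/(2m), while F(u(X′)) < 0. If w_{j0} > 0, kill the largest negative term on X′ instead. This gives F(u(X′)) ≤ −1/(2m), while F(u(X)) ≥ 0.

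*Step 2: bounded variation.* For each τ there is a function Φ : ℝ^m → [0, m(m+1)] such that

$$|F(u')-F(u)|\le2\big(\Phi(u')-\Phi(u)\big)\qquad\text{whenever }u\preceq u'. \tag{10}$$

Consider only the indices with α_l = |w_{jl}| > 0, and let a_l be the magnitude of term l. Put η_l = a_l/(P+Q) and ρ_{ll′} = a_l/(a_l + a_{l′}). Then

$$\eta_l=\Big(1+\sum_{l'\ne l}\big(\rho_{ll'}^{-1}-1\big)\Big)^{-1}.$$

As a function of variables ρ_{ll′} ∈ (0,1], this has partial derivatives η_l²/ρ_{ll′}² ≤ 1. Since F is a signed sum of the η_l and ρ_{l′l} = 1 − ρ_{ll′},

$$|F(u')-F(u)|\le2\sum_{l<l'}|\rho_{ll'}(u')-\rho_{ll'}(u)|. \tag{11}$$

Each ρ_{0l} is a monotone function of u_l, so it is monotone with respect to ⪯. For l, l′ ≥ 1,

$$\rho_{ll'}=\frac{\alpha_l e^{-u_0}+\alpha_l e^{-u_{l'}}}{(\alpha_l+\alpha_{l'})e^{-u_0}+\alpha_l e^{-u_{l'}}+\alpha_{l'}e^{-u_l}}.$$

Let p_1, p_2, p_3 be the shares of the three summands in the denominator, listed in the order in which 0, l, l′ occur in τ. With respect to ⪯, p_1 is nondecreasing and p_3 is nonincreasing. Also ρ_{ll′} is a linear combination of the three shares with constant coefficients in [0,1]. Substituting p_2 = 1 − p_1 − p_3 shows that ρ_{ll′} changes by at most the increase of p_1 + (1 − p_3).

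So for each of the at most m(m+1)/2 pairs, the change of ρ_{ll′} is bounded by the increase of a nondecreasing function with values in [0,2]. Let Φ be the sum of these functions. Then (11) gives (10).

*Step 3: a long chain.* We use the Erdős–Szekeres argument [12] in the following form. If the pairs of an ordered set with more than L^c elements are given c colors, there is an increasing path on L+1 elements whose consecutive pairs all have one color. To see this, label each element by the lengths of the longest such paths ending there, one for each color. Distinct elements receive distinct labels.

Put N = 9m³ and K = (2N+2)^{2^m} + 1. If the second inequality in (8) fails, then n > K^{(m+1)!}. Let v(i) = (v_1(i),…,v_m(i)). Color each pair i < i′ by an ordering τ for which v(i) ⪯ v(i′). We obtain one ordering τ and inputs i_1 < … < i_{K+1} whose gaps g_s = v(i_{s+1}) − v(i_s) all satisfy 0 ⪯ g_s.

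Next color each pair s < s′ by the set of τ-coordinates in which g_{s′} is at least g_s. There are 2^m colors. We obtain s_1 < … < s_{2N+3} along which every τ-coordinate of the gaps is monotone. Put s = s_{N+2}. A nonnegative monotone sequence has each entry bounded by the sum of any earlier entry and any later one, so

$$0\preceq g_s\preceq g_{s_a}+g_{s_b}\qquad\text{whenever }a<N+2<b. \tag{12}$$

Take j = i_s and j′ = i_{s+1}. For r = 0,…,N put

$$x_r=i_{s_{r+1}},\qquad y_r=i_{s_{N+3+r}+1},\qquad X_r=\{x_r,j,y_r\},\qquad X_r'=\{x_r,j',y_r\}.$$

Here x_r < j < j′ < y_r, and u(X′_r) − u(X_r) = g_s. For r < N, the difference u(X_{r+1}) − u(X_r) is a sum of gaps that includes g_{s_{r+1}} and g_{s_{N+4+r}}. By (12),

$$u(X_r)\preceq u(X_r')\preceq u(X_{r+1}).$$

Output j must be on for X_r and off for X′_r. By (9) and (10), its function Φ increases by at least 1/(4m) from u(X_r) to u(X_{r+1}). Summing over r gives N ≤ 4m²(m+1) ≤ 8m³, a contradiction.

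This proves (8). Taking logarithms twice gives ln ln n ≤ m ln m + O(m), and the last assertion follows.

Q.E.D.

## IV Discussion

Theorems 2 to 4 remain true if a fault may also be the removal of a link in either layer. All input weights in Lemma 1 are positive. Removing a link therefore multiplies at most one term of each output by a factor in [0,1], and the proof of the lemma allows f such changes. The lower bounds use dead units only. Faulty biases and units stuck at 1 are not covered.

All the constructions give strict inequalities. Multiplying the output weights and biases by a large constant therefore brings every output within any prescribed tolerance of 0 or 1, with no extra hidden units.

The lower bound in Theorem 2 uses only patterns with exactly one active input. So 2f+2 is also the exact answer for the classical encoding problem with n ≥ 3, in which the empty pattern is not presented. In particular, n–4–n is the smallest such encoder that survives any one dead hidden unit.

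As in [2, 3], these are statements about what a net can represent. The weights grow with n, and those from Lemma 1 grow very rapidly. We do not claim that training finds them or that they work at fixed precision. The lower bounds hold however large or precise the weights are.

Two questions remain open. The threshold n₀(f) in Theorem 3 comes from Ramsey's theorem and a limiting argument, and we have not estimated it. For fixed k and f, the bounds in Theorem 4 differ by a factor of order ln ln ln n, and we do not know the exact order of growth.

## V Conclusion

The n–2–n encoder extends in two directions, with logistic units and unrestricted weights. Patterns with at most k active inputs need exactly 2k hidden units once n ≥ 2k+1. Tolerating f dead hidden units multiplies this number by exactly f+1 when k ≤ 2 and n is large. For fixed k ≥ 3 and f ≥ 1, the hidden layer must instead grow with n, at the rate (ln ln n)^{1+o(1)}.
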